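# Weakly damped charge pump phase-locked loops can have infinitely many hidden attractors inside the hold-in range

Claude

*Autonomous unpublished manuscript*

**Abstract.** The ideal second-order charge pump phase-locked loop (CP-PLL) with a constant reference frequency has a closed form discrete time model. We show that this model can have infinitely many attractors while its locked state is stable. Fix any relative subinterval of the hold-in range and any neighborhood of the locked state. If the damping factor is small enough, then the subinterval contains reference periods with infinitely many stable cycles, and a set of positive measure of reference periods with a strange attractor. All these oscillations lie in the chosen neighborhood and involve neither overload nor cycle slipping. The damping threshold is not estimated.

## I. Introduction

A CP-PLL tunes a voltage controlled oscillator (VCO) by current pulses, whose widths measure the delay between the edges of the VCO and reference signals. Its design requires knowing when the locked state is stable and which other regimes can capture the loop.

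F. Gardner [2] studied stability by linearization. Nonlinear models of the second-order loop were developed in [3], [4] and corrected by Kuznetsov et al. [1]. In [1] it is observed that the closed form model gives exact relations for all periodic solutions, and the hypothesis that the hold-in and pull-in ranges coincide is recorded.

The closest later work is [5]. It computes the hold-in range and finds cycles of periods 2 and 3. The latter refute the hypothesis for reference periods above $\sqrt3/2$ of the hold-in limit, at weak damping. The effect of longer cycles is left open there. Large-signal oscillations of the CP-PLL are also discussed in [6], and complicated dynamics of a different, sampled PLL in [7]. We know of no earlier proof of chaos, or of infinitely many attractors, for the unforced second-order CP-PLL.

In this paper both phenomena are proved to occur in every part of the hold-in range when the damping is small enough (Theorem 1). Thus the list of cycles begun in [1], [5] cannot be completed to a finite one. The main step is the derivation of an explicit limit model (Theorem 2), which describes how the loop responds when a short pulse changes sign.

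The general techniques are known. They are the separatrix map [8], tangencies of standard-like maps at large parameter [9], [10], the relation between action and flux [11], and interpolation of maps by flows [12]. The passage from a tangency to attractors is due to Newhouse, Robinson, Mora and Viana [13]–[16]. Our contribution is the construction of such a tangency in the CP-PLL, whose switching prevents a direct use of the smooth theory.

## II. A discrete time model of CP-PLL near the locked state

### A. Equations

Let $T_{\rm ref}$ be the reference period, $I_p$ the pump current, $R+1/(Cs)$ the filter, and $K_{\rm vco}$ the VCO gain. Let $\tau_k$ be the signed width of the $k$-th pulse and $v_k$ the filter output after it. As in [1], [5], put

$$p_k=\frac{\tau_k}{T_{\rm ref}},\quad u_k=T_{\rm ref}(\omega^{\rm free}_{\rm vco}+K_{\rm vco}v_k)-1,\quad \alpha=K_{\rm vco}I_pRT_{\rm ref},\quad \beta=\frac{K_{\rm vco}I_pT_{\rm ref}^2}{2C}.$$

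Write $a_\pm=\max(\pm a,0)$. If $0\le\alpha<1$ and $(p_k,u_k)$ is near the origin, there is no overload or cycle slipping. The four cases of the model [1] are then the four sign branches of

$$(1+u_k)(1+p_{k+1}-p_k)+\beta\big[(p_{k+1})_+^2+(p_k)_-^2\big]+\alpha\big[(p_{k+1})_+-(p_k)_-\big]=1,$$

with $u_{k+1}=u_k+2\beta p_{k+1}$. For $\Delta_k=u_{k+1}-u_k$ this becomes

$$(1+u_k)(\Delta_k-\Delta_{k-1})+2\beta u_k+\tfrac12\big[(\Delta_k)_+^2+(\Delta_{k-1})_-^2\big]+\alpha\big[(\Delta_k)_+-(\Delta_{k-1})_-\big]=0. \tag{1}$$

The left side increases strictly in $u_{k+1}$ and in $u_{k-1}$. So (1) defines an invertible map $f:(u_{k-1},u_k)\mapsto(u_k,u_{k+1})$ near the origin. It is analytic in the state and parameters wherever the pulses are non-zero.

Implicit differentiation shows that the product of the multipliers of a cycle with non-zero pulses is

$$\prod_k\frac{1+\max(u_k,u_{k+1})-\alpha\mathbf 1_{\Delta_k<0}}{1+\max(u_k,u_{k+1})+\alpha\mathbf 1_{\Delta_k>0}}. \tag{2}$$

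It equals $1$ for $\alpha=0$ and lies in $(0,1)$ for small $\alpha>0$.

### B. Hold-in range and hidden attractors

The locked state $p=u=0$ is the only equilibrium. It is asymptotically stable for $0<\alpha<1$, $0<\beta<2$, and these inequalities define the hold-in range [5].

The damping factor $\zeta=\frac R2\sqrt{K_{\rm vco}I_pC}$ does not depend on $T_{\rm ref}$. For $0<\zeta\le1/4$ the hold-in range is $T_{\rm ref}<T_{\text{hold-in}}=2\sqrt{C/(K_{\rm vco}I_p)}$, and

$$\beta=2t^2,\qquad \alpha=4\zeta t,\qquad t=T_{\rm ref}/T_{\text{hold-in}}\in(0,1). \tag{3}$$

In this range every other attractor is *hidden*: its basin misses a neighborhood of the equilibrium. Following [15], a *strange attractor* is a compact invariant set whose basin has non-empty interior and which has a dense orbit with a positive Lyapunov exponent.

**Theorem 1.** *Let $\mathcal J\subset(0,1)$ be an open interval and $\mathcal U$ a neighborhood of the locked state. There is $\zeta_0>0$ such that, for every $0<\zeta<\zeta_0$, the model with parameters (3) has the following properties.*

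1. *For a residual set of $t$ in some subinterval of $\mathcal J$, it has infinitely many asymptotically stable cycles.*
2. *For a set of $t\in\mathcal J$ of positive Lebesgue measure, it has a strange attractor.*
3. *For all $t$ in a subinterval of $\mathcal J$ independent of $\zeta$, it has a Smale horseshoe.*

*All these invariant sets lie in $\mathcal U$ and are free of overload and cycle slipping.*

Sections III–V treat $\alpha=0$. The resistor is restored in Section VI.

## III. CP-PLL without resistor near a resonance

### A. Variational form

Fix an odd $q\ge5$ and an integer $0<l<q/2$ coprime to $q$. Put

$$\vartheta=2\pi l/q,\qquad \beta_0=1-\cos\vartheta,\qquad \varsigma=\operatorname{sign}(1+2\cos\vartheta).$$

The numbers $\beta_0$ are dense in $(0,2)$. Let $\alpha=0$, $\beta=\beta_0+\varepsilon$ and $u_k=\varsigma\varepsilon w_k$, with small $\varepsilon>0$. Direct differentiation shows that (1) is equivalent to

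$$\partial_2L(w_{k-1},w_k)+\partial_1L(w_k,w_{k+1})=0, \tag{4}$$

where $L=L_0+\varepsilon L_1$ and, with $y=w'-w$,

$$L_0=\frac{y^2}2-\frac{\beta_0}2(w^2+w'^2),\qquad L_1=-\frac{w^2+w'^2}2+\frac\varsigma4(w+w')y^2+\frac{|y|^3}{12}.$$

We use the coordinates $z_k=(y_k,\eta_k)$, where $y_k=w_{k+1}-w_k$ and $\eta_k=(w_k+w_{k+1})/2$, in a large fixed disk. Let $F=f^q$. Since $L$ is symmetric, the reflection $\mathcal R(y,\eta)=(-y,\eta)$ satisfies $\mathcal RF\mathcal R=F^{-1}$.

At $\varepsilon=0$ the solutions are $w_k=r\cos(\phi-(k-\frac12)\vartheta)$, so that

$$y_k=2r\sin\tfrac\vartheta2\,\sin(\phi-k\vartheta),\qquad \eta_k=r\cos\tfrac\vartheta2\,\cos(\phi-k\vartheta),$$

and $F$ is the identity. We regard $(r,\phi)$ as polar coordinates of $z=z_0$.

For $0<k<q$, let $\sigma_k=\operatorname{sign}\sin(-k\vartheta)$. This is the sign of $y_k$ in the sector $|\phi|<\pi/q$. Choose also signs $\sigma_0,\sigma_q$, and replace $|y_k|^3$ by $\sigma_ky_k^3$ in $L$, calling the result $L^{\sigma_k}$. Then (4) defines four maps $F_{\sigma_0\sigma_q}:z_0\mapsto z_q$, analytic in $(z,\varepsilon)$. Each equals $F$ wherever all $\sigma_ky_k\ge0$. Since $\sigma_{q-k}=-\sigma_k$,

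$$\mathcal RF_{\sigma\sigma'}\mathcal R=F_{-\sigma',-\sigma}^{-1}. \tag{5}$$

Two conventions are used below.

- We write $g\simeq g'$, and call $g-g'$ *negligible*, if each of its derivatives, including those in $\varepsilon$, is $O(\varepsilon^N)$ for all $N$. This property survives rescaling by powers of $\varepsilon$.
- The symbol $o(1)$ denotes a function that tends to zero with $\varepsilon$, uniformly on compact sets of the other variables. We require the same of everything obtained from it by applying $\varepsilon\partial_\varepsilon$ and derivatives in those variables.

### B. Approximation by a flow

Summing $L_1$ over a solution with $\varepsilon=0$ gives

$$H_0=-\frac q2r^2+\frac23r^3\sin^3\frac\vartheta2\;\Sigma(\phi),\qquad \Sigma(\phi)=\sum_{k=0}^{q-1}\Big|\sin\Big(\phi+\frac{\pi k}q\Big)\Big|^3. \tag{6}$$

The term containing $\varsigma$ sums to zero because $q\ne1,3$. The function $\Sigma$ is $C^2$, even and $\pi/q$-periodic. With $a=\pi/(2q)$ and $\psi=\phi-a\in[-a,a]$, summation gives

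$$\Sigma=\frac{3\cos\psi}{4\sin a}-\frac{\cos3\psi}{4\sin3a},\qquad \Sigma'=\frac{3\sin\psi\,(\sin^2a-\sin^2\psi)}{\sin3a}.$$

So $\Sigma$ has non-degenerate maxima on the rays $\phi\in(\pi/q)\mathbb Z$.

Along every ray, $H_0$ decreases to a non-degenerate minimum and then increases. Hence each ray $\phi\in(\pi/q)\mathbb Z$ carries a saddle of $H_0$, at a common radius $r_*$. Neighboring saddles are joined by an inner and an outer separatrix, which lie in the open sector between them. Let $\pm\lambda$ be the exponents of the Hamiltonian flow at these saddles. Let $h=\partial_\eta^2H_0>0$ at the saddle on $\phi=0$.

Define the action along an orbit of $F_{++}$ by $W(z,\varepsilon)=\sum_{k=0}^{q-1}L^{\sigma_k}(w_k,w_{k+1})$. Put $\rho=-\partial_1\partial_2L^+=1+O(\varepsilon)$.

**Lemma 1.** *There is a smooth function $H(z,\varepsilon)$ such that the flow $\Phi^s$ of the field $X=(H_\eta,-H_y)/\rho$ has the following properties.*

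*(a) For each fixed $c$, we have $F_{++}^{\pm n}\simeq\Phi^{\pm n\varepsilon}$ uniformly for $n\varepsilon\le c\log(1/\varepsilon)$, as long as the trajectory stays in a compact part of the disk.*

*(b) $H(\cdot,0)$ is the polynomial that equals $H_0$ for $0\le\phi\le\pi/q$.*

*(c) $\varepsilon H\simeq W$ at critical points of $H$.*

*Proof.* Let $\Theta=-\partial_1L^+(w_0,w_1)\,dw_0$. Then $d\Theta=\rho\,dy\wedge d\eta$, and (4) gives $F_{++}^*\Theta-\Theta=dW$.

The formal logarithm of $F_{++}^*$ is the Lie derivative along a formal vector field, and it annihilates $d\Theta$. That field is therefore Hamiltonian (cf. [12]). Borel's lemma gives a smooth $H$ with $F_{++}\simeq\Phi^\varepsilon$.

Both maps have the form $\mathrm{id}+\varepsilon\cdot(\text{smooth})$. By the discrete Gronwall inequality, each derivative of their first $n$ iterates is bounded by a power of $1/\varepsilon$. Replacing one factor at a time in the composition proves (a).

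By Cartan's formula, after adding a function of $\varepsilon$ to $H$,

$$W\simeq\int_0^\varepsilon\big(H+\Theta(X)\big)\circ\Phi^s\,ds.$$

This proves (c). Now differentiate at $\varepsilon=0$. By (4) the interior variations of $W$ cancel, leaving $\sum L_1^{\sigma_k}+\Theta(X)$ on the left. This proves (b). ∎

### C. Two saddle cycles

The leading term (6) does not distinguish neighboring saddles. The next term does.

**Lemma 2.** *The map $F$ has fixed points $B$ and $A$, smooth in $\varepsilon$, which tend to the saddles on $\phi=0$ and $\phi=\pi/q$, respectively. They satisfy $y_0(B)=0$ and $y_j(A)=0$ for one index $0<j<q$. Moreover,*

$$H(A)-H(B)=\Gamma\varepsilon+O(\varepsilon^2),$$

$$\Gamma=\frac{\beta_0r_*^4\sin\vartheta\,(2+\cos\vartheta)}{8\,|1+2\cos\vartheta|}\Big(\tan\frac{2\pi}q-2\tan\frac\pi q\Big)>0. \tag{7}$$

*Proof.* Since $L$ is $C^2$, the map $(F-\mathrm{id})/\varepsilon$ converges in $C^1$. By the computation in Lemma 1, applied in each sector, the limit is the Hamiltonian field of $H_0$. So $F$ has a unique fixed point near each saddle.

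By uniqueness, the fixed points near $\phi=0$ and $\phi=\pi$ are fixed by $\mathcal R$, and so lie on $y=0$. Denote the corresponding $q$-periodic sequences by $\mathbf w^+$ and $\mathbf w^-$. The point $B$ belongs to $\mathbf w^+$. Since $q$ is odd, $A$ belongs to $\mathbf w^-$. Both are non-degenerate zeros of $(F_{++}-\mathrm{id})/\varepsilon$. Hence they are smooth in $\varepsilon$ and negligibly close to critical points of $H$. By Lemma 1(c), it suffices to compare the two actions.

On $q$-periodic sequences, $W=\frac12\langle\mathbf w,M\mathbf w\rangle+\varepsilon(G+\varsigma U)$, where

$$G=-\sum w_k^2+\frac1{12}\sum|y_k|^3,\qquad U=\frac14\sum(w_k+w_{k+1})y_k^2.$$

The operator $M$ multiplies the harmonic of frequency $n\vartheta$ by $2(\cos\vartheta-\cos n\vartheta)$.

We have $\mathbf w^\pm=\pm\mathbf e+\varepsilon\mathbf b^\pm+O(\varepsilon^2)$, where $e_k=r_*\cos\chi_k$ and $\chi_k=(k-\frac12)\vartheta$. Equation (4) gives $M\mathbf b^\pm=-\nabla(G+\varsigma U)(\pm\mathbf e)$. Since $G$ is even, $U$ is odd and $U(\mathbf e)=0$, it follows that

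$$W(\mathbf w^-)-W(\mathbf w^+)=2\varsigma\varepsilon^2\langle\nabla G(\mathbf e),M^{-1}\nabla U(\mathbf e)\rangle+O(\varepsilon^3). \tag{8}$$

Here $M^{-1}$ is the inverse on $(\ker M)^\perp$. At $\mathbf e$,

$$(\nabla U)_k=-e_k(y_k-y_{k-1})-\tfrac14(y_k^2+y_{k-1}^2)=\tfrac12\beta_0r_*^2\big[1+(2+\cos\vartheta)\cos2\chi_k\big].$$

Therefore

$$(M^{-1}\nabla U)_k=-\frac{r_*^2}4+b\cos2\chi_k,\qquad b=\frac{r_*^2(2+\cos\vartheta)}{4(1+2\cos\vartheta)}.$$

This sequence is orthogonal to $\mathbf e$, and its first difference is $-2b\sin\vartheta\sin2k\vartheta$. Also $y_k|y_k|=-2\beta_0r_*^2\sin k\vartheta\,|\sin k\vartheta|$. So the scalar product in (8) equals

$$2\beta_0r_*^2b\sin\vartheta\sum_{k=0}^{q-1}\Big|\sin\frac{2\pi k}q\Big|^3\cos\frac{2\pi k}q.$$

Finally, use $\sin^3x\cos x=\frac14\sin2x-\frac18\sin4x$ and

$$\sum_{k=1}^{(q-1)/2}\sin\frac{4\pi nk}q=-\frac12\tan\frac{\pi n}q,\qquad n=1,2.$$

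The sum over $k$ equals $\frac18(\tan\frac{2\pi}q-2\tan\frac\pi q)$, which is positive for $q\ge5$. This gives (7). ∎

After a negligible change of $H$, we may assume that $A$ and $B$ are exactly critical points. Denote the critical values by $E_A>E_B$.

## IV. Derivation of the return map

Define the energy $\mathcal E(y,\eta)=H(|y|,\eta)$. By Lemma 1 and (5), it changes negligibly under $F_{++}$ in $y>0$ and under $F_{--}$ in $y<0$. We consider the levels

$$\mathcal E=E_A-\varepsilon^{7/2}e^{-\kappa}, \tag{9}$$

with $\kappa$ in a compact interval. These lie between $E_B$ and $E_A$. An orbit on such a level turns back just before reaching $A$ or its mirror image, but it crosses $y=0$ near $B$.

Near $B=(0,\eta_B)$, put $y=\varepsilon^{3/2}Y$ and $\eta=\eta_B+\varepsilon^{1/2}\xi$. Then $(H-E_B)/\varepsilon=\frac h2\xi^2+o(1)$. So on the level (9),

$$h\xi=\pm d+o(1),\qquad d=\sqrt{2\Gamma h}.$$

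The four maps $F_{\sigma\sigma'}$ fix $B$ and have the same differential there, because $L^+$ and $L^-$ agree to second order on $y=0$. Thus each of them acts as

$$Y'=Y+h\xi+o(1),\qquad \xi'=\xi+o(1). \tag{10}$$

Likewise, with $\varepsilon$ as the unit of time, the flow satisfies $\dot Y=h\xi+o(1)$ and $\dot\xi=o(1)$.

### A. Motion between sign changes

**Lemma 3.** *The level (9) contains an arc in $y\ge0$ that starts at $Y=0$, $h\xi=d+o(1)$, passes near $A$, and ends at $Y=0$, $h\xi=-d+o(1)$. On this arc, $\sigma_ky_k\ge c\varepsilon^{7/4}$ for $0<k<q$ and some $c>0$. The coordinate $y$ is monotone on the two portions lying in a fixed neighborhood of $B$. The time of flight $\mathcal T(\kappa,\varepsilon)$ satisfies*

$$\lambda\mathcal T=\kappa+\tfrac92\log(1/\varepsilon)+c_0+o(1) \tag{11}$$

*for a constant $c_0$.*

*Proof.* Away from the saddles, the arc follows the outer and inner separatrices of $H_0$, where all signs are strict.

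Near $A$, only $y_j$ can vanish. On its zero curve $H$ has a non-degenerate minimum at $A$, so $H=E_A-\delta$ implies $|y_j|\ge c\sqrt\delta$. Near $B$, the inequality $H>E_B$ implies $|\eta-\eta_B|\ge c|z-B|$. Hence $\dot y=H_\eta/\rho\ne0$ there.

To find the time, use Morse coordinates $(a,b)$ near either saddle, smooth in $\varepsilon$. In them $H$ equals its critical value plus or minus $ab$. Write the area form as $\varrho\,da\wedge db$ with $\varrho>0$, so that $\varrho(0,0)=1/\lambda+O(\varepsilon)$. The time along $ab=\delta$ from the diagonal to a fixed section $a=a_0$ is

$$\int_{\sqrt\delta}^{a_0}\varrho(a,\delta/a)\frac{da}a=\frac{\varrho(0,0)}2\log\frac1\delta+c_1(\varepsilon)+O(\sqrt\delta).$$

To see this, split $\varrho=\varrho(0,0)+a\varrho_1(a)+b\varrho_2(a,b)$ and integrate the three terms. The function $c_1$ is smooth, and the remainder keeps its bound under $\delta\partial_\delta$ and $\partial_\varepsilon$. Replacing the diagonal by another smooth curve through the saddle, transversal to both axes and in the same quadrant, changes only $c_1$ and the remainder.

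The arc contains two such passages at $A$, with $\delta=\varepsilon^{7/2}e^{-\kappa}$. It contains two at $B$, with $\delta=\Gamma\varepsilon(1+o(1))$. The remaining time is smooth in the energy and $\varepsilon$. Adding these contributions gives (11). ∎

### B. Change of sign of a pulse

Introduce two windows near $B$: the window $\Pi_1$ with $Y<0$, $h\xi\approx d$, and the window $\Pi_2$ with $Y>0$, $h\xi\approx-d$. On each use the coordinates $(x,\kappa)$, where $\kappa$ is defined by (9) and

$$|Y|=d\,(x+\tfrac12),\qquad |x|<\tfrac12.$$

By (10), for $x$ in a compact subinterval and small $\varepsilon$, the next application of $F$ changes the sign of $y$. Put

$$P(x)=x\big(\tfrac14-x^2\big).$$

**Lemma 4.** *In both windows,*

$$\mathcal E(Fz)-\mathcal E(z)=\tfrac16d^3\varepsilon^{9/2}\big(P(x)+o(1)\big). \tag{12}$$

*Proof.* Write $z'=(y',\eta')$ for the image of $z$.

**Case 1:** $y<0$, $y'>0$. The energy jump is the restriction of the smooth function

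$$J(z,\varepsilon)=H(F_{-+}z)-H(\mathcal Rz).$$

At $\varepsilon=0$, the only part of $H$ that is odd in $y$ is $y^3/12$. Hence $\partial_y^3J=1+O(\varepsilon)$. We show that $J$ is negligible on three curves.

- On $y=0$ we have $F_{-+}z=F_{++}z$ and $\mathcal Rz=z$.
- On $y'=0$ we have $z'=F_{--}z=\mathcal Rz'$, and $H\circ\mathcal R\circ F_{--}\simeq H\circ\mathcal R$.
- On $y+y'=0$ we have $z'=\mathcal Rz$. Indeed, by (5) the near-identity map $\Lambda=\frac12(\mathrm{id}+F_{-+})$ satisfies $\Lambda\circ\mathcal RF_{-+}=\mathcal R\Lambda$. On this curve $\mathcal R\Lambda z=\Lambda z$, so injectivity of $\Lambda$ gives $\mathcal RF_{-+}z=z$.

By (10), these curves are $Y=0$, $Y=-h\xi+o(1)$ and $Y=-h\xi/2+o(1)$. Interpolate $\varepsilon^{-9/2}J$ in $Y$ at these three nodes. The third divided difference is an average of $\frac16\partial_y^3J$ by the Hermite–Genocchi formula. Therefore

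$$\varepsilon^{-9/2}J=\tfrac16Y(Y+h\xi)(Y+h\xi/2)+o(1).$$

Substituting $h\xi=d+o(1)$ and $Y=-d(x+\frac12)$ gives (12).

**Case 2:** $y>0$, $y'<0$. Now $J=H(\mathcal RF_{+-}z)-H(z)$. It is negligible on the same three curves, for the same reasons, and $\partial_y^3J=-1+O(\varepsilon)$. So the cubic changes sign. Substituting $h\xi=-d+o(1)$ and $Y=d(x+\frac12)$ again gives (12). ∎

### C. The limit model

For $K>0$, define a map $S_K$ of the cylinder by

$$I'=I+KP(x),\qquad x'=x+I'\pmod 1,\qquad x,x'\in[-\tfrac12,\tfrac12). \tag{13}$$

**Theorem 2.** *Let $\alpha=0$, and let $\mathcal K$ be a compact set of triples $(x,I,K)$ with $K>0$, $|x|<\frac12$ and $|x'|<\frac12$. For large integers $m$ there are smooth reparametrizations $\beta=\beta_m(K)\to\beta_0$ and coordinates $(x,I)$ on $\Pi_1,\Pi_2$ with the following property. The transition maps $\Pi_1\to\Pi_2$ and $\Pi_2\to\Pi_1$ both converge to $S_K$ near $\mathcal K$, with all derivatives in $(x,I,K)$. Along these transitions all pulses are non-zero, and $p_k,u_k\to0$ uniformly as $m\to\infty$.*

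*Proof.* Define $\varepsilon_m$ by $\lambda m\varepsilon_m=\frac92\log(1/\varepsilon_m)+c_0$. Then $\varepsilon_m\to0$ and $m\varepsilon_m\to\infty$. Set

$$K=\frac{d^3e^\mu}{6\lambda},\qquad \varepsilon=\varepsilon_m+\frac\mu{\lambda m},\qquad I=\frac{\mathcal T(\kappa,\varepsilon)}\varepsilon-m.$$

By (11), $I$ is a coordinate that can replace $\kappa$. The function $\log(\varepsilon/\varepsilon_m)$ tends to zero with all its $\mu$-derivatives. So (11) gives $\kappa-\mu\to0$ with all derivatives in $(I,\mu)$. Consequently every $o(1)$ term above tends to zero with all derivatives in $(x,I,K)$.

By (9) and (12), the crossing step changes $\kappa$ by

$$\kappa'-\kappa=\varepsilon\big(\tfrac16d^3e^\kappa P(x)+o(1)\big).$$

Since $\partial_\kappa\mathcal T=1/\lambda+o(1)$, we obtain $I'=I+KP(x)+o(1)$.

Suppose the orbit starts in $\Pi_1$. By (10), after the crossing it lies on the arc of Lemma 3, at flow time $\varepsilon(\frac12-x+o(1))$ from the start. After $n$ further steps of $F_{++}$, Lemma 1(a) shows that the time remaining to the end of the arc is

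$$\varepsilon\big(m+I'-n-\tfrac12+x+o(1)\big),$$

and that the energy has changed negligibly. The lemma applies because $n\varepsilon=O(\log(1/\varepsilon))$. Choose the locally constant integer $n$ for which the bracket lies in $(0,1)$. The point is then in $\Pi_2$, with coordinate $x+I'+m-n-1+o(1)$. This is (13).

By Lemma 3, all intermediate points satisfy $y\ge c\varepsilon^{3/2}$ and $\sigma_ky_k\ge c\varepsilon^{7/4}$. Negligible errors cannot change these signs, so $F_{++}$ equals $F$ along this orbit.

An orbit starting in $\Pi_2$ follows the mirror image of the same arc by (5), and the computation is identical. Finally, $p_k,u_k=O(\varepsilon)$. ∎

## V. Homoclinic tangency in the limit model

The origin is a saddle of $S_K$, with trace $2+K/4$ and determinant $1$. We say that a homoclinic tangency is *generic* if it is quadratic and the two invariant curves move across each other with non-zero speed as the parameter varies.

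**Lemma 5.** *For some $K_*$, this saddle has a generic homoclinic tangency whose orbit stays away from $x=\pm\frac12$. For $K$ slightly larger than $K_*$, it has a transversal homoclinic orbit with the same property.*

*Proof.* Lifts $X_j$ of orbits of (13) satisfy

$$X_{j+1}-2X_j+X_{j-1}=KP(x_j),\qquad I_j=X_j-X_{j-1}.$$

The function $P$ has a non-degenerate maximum at $x_*=1/\sqrt{12}$. Take a large integer $N$, and put $K=N/\nu$ with $\nu$ near $P(x_*)/2$. We seek orbits with $X_0=x_0-N$, with $x_0$ near $x_*$, and with $X_j=x_j$ for $j\ne0$.

For $j\ge1$ the equations are

$$P(x_j)=K^{-1}(x_{j+1}-2x_j+x_{j-1})-\nu\mathbf 1_{j=1}. \tag{14}$$

At $K^{-1}=0$ they have the solution $x_1=a(\nu)$, $x_j=0$ for $j\ge2$. Here $a(\nu)\in(-x_*,0)$ is the simple root of $P(a)=-\nu$.

The linearization is diagonal and boundedly invertible on the Banach space of sequences tending to zero. The implicit function theorem gives a solution $x_j=\gamma_j(x_0,\nu,K^{-1})$ in that space, smooth in its arguments. The same functions solve the equations for $j\le-1$, with $x_{-j}=\gamma_j$.

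We obtain arcs of the unstable and stable manifolds:

$$I^u=x_0-N-\gamma_1,\qquad I^s=\gamma_1-x_0+N-KP(x_0).$$

Their normalized difference is

$$K^{-1}(I^u-I^s)=P(x_0)-2\nu+\frac{2\nu}N(x_0-\gamma_1).$$

As $N\to\infty$, this converges with all derivatives to $P(x_0)-2\nu$. The limit has a double zero at $x_0=x_*$, $\nu=P(x_*)/2$. Its second $x_0$-derivative and its $\nu$-derivative are non-zero there.

Hence for a fixed large $N$ there is a generic tangency, which splits into simple zeros when $\nu$ decreases. Every $x_j$ is close to $0$, $a(\nu)$ or $x_*$. ∎

## VI. Hidden attractors of the damped loop

We use the following known result.

**Theorem A** ([13], [14], [15]; see also [16]). *Let $g_\mu$ be a $C^\infty$ family of surface diffeomorphisms. Suppose $g_0$ has a saddle fixed point with multipliers $0<\Lambda_s<1<\Lambda_u$, where $\Lambda_s\Lambda_u<1$, and a generic homoclinic tangency. Suppose that near the saddle the family is linear in $\mu$-dependent coordinates of class $C^k$, where $k$ is a sufficiently large absolute constant. Let $V$ be a neighborhood of the closure of the tangency orbit. Then every neighborhood of $\mu=0$ contains:*

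- *an interval in which, for a residual set of $\mu$, the map $g_\mu$ has infinitely many hyperbolic periodic sinks in $V$;*
- *a set of positive measure on which $g_\mu$ has a strange attractor in $V$.*

Only the restriction of the family to $V$ matters. By Sternberg's theorem with parameters [16], [17], the linearizing coordinates exist if there are no resonances up to a certain finite order. This order can be chosen uniformly when the multipliers range over a compact set of saddle values.

*Proof of Theorem 1.* Choose a resonance $\beta_0$ from Section III with $\sqrt{\beta_0/2}\in\mathcal J$. The tangency of Lemma 5 is also a generic tangency of $S_K^2$. Take a small neighborhood of the closure of its orbit, away from $x=\pm\frac12$.

By Theorem 2, the return map $\Pi_1\to\Pi_1$ converges on this neighborhood to $S_K^2$, with all derivatives in the state and parameter. Generic tangencies persist under $C^3$-small perturbations of a family. Fix $m$ so large that the return map has a generic tangency at some $t\in\mathcal J$, and that all intermediate states lie in $\mathcal U$ and in the region where (1) is valid.

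For this fixed $m$, the return map is locally one of finitely many iterates of $f$, and the pulses involved are bounded away from zero. It therefore extends smoothly to small $\alpha$. Substitute (3). For every sufficiently small $\zeta>0$, the resulting family in $t$ still has a generic tangency inside $\mathcal J$.

By (2), the multipliers of its saddle satisfy $\Lambda_s\Lambda_u<1$, and $\Lambda_s\Lambda_u\to1$ as $\zeta\to0$. Thus $-\log\Lambda_s/\log\Lambda_u$ exceeds $1$ and tends to $1$. For small $\zeta$ this excludes all resonances up to any prescribed order, so Theorem A applies.

Sinks of the return map give asymptotically stable cycles of $f$. Each cycle meets $\Pi_1$ in finitely many points, so infinitely many sinks give infinitely many cycles. A strange attractor of the return map, together with its intermediate images, is a strange attractor of $f$, because the return times are bounded. This proves statements 1 and 2.

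For statement 3, use the transversal orbit of Lemma 5 on a compact interval of $K$. It persists for large $m$, and then for all small $\zeta$, uniformly on that interval. The Birkhoff–Smale theorem [16] gives a horseshoe. ∎

## VII. Comparison with known results

**Periodic solutions.** For each fixed period, the exact relations of [1] give finitely many isolated cycles, since their solution set is semialgebraic. The stable cycles of Theorem 1 therefore have unbounded periods. They are hyperbolic and have non-zero pulses, so any finite number of them persists under small changes of all components. Hence, for every $N$, the hold-in domain contains an open set of parameters with at least $N$ hidden stable cycles.

**Location of the oscillations.** The period-3 cycles of [5] require $\beta>3/2$. Theorem 1 allows any interval in $0<\beta<2$. For example, $\vartheta=2\pi/11$ gives $\beta_0\approx0.159$ and a normalized natural frequency $F_N=\sqrt{2\beta_0}/(2\pi)\approx0.09$. For small $\zeta$ this is well inside the allowed area of [3].

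**Detection of lock.** The simulation test in [1] checks that the pulse width and the frequency error are below given tolerances. Whatever positive tolerances are chosen, there are parameters in the hold-in range and a chaotic solution that passes the test at every step. Thus no fixed tolerances certify convergence to the locked state throughout the hold-in domain.

## Conclusion

At sufficiently weak damping, the ideal second-order CP-PLL can have infinitely many stable cycles, or a strange attractor, in any prescribed neighborhood of its stable locked state. The proof reduces the loop near a dense set of resonances to the explicit map (13), and uses no numerical computation.

The threshold $\zeta_0$ depends on the chosen interval and neighborhood and is not estimated. The result makes no claim about customary damping such as $\zeta\approx0.7$. It also does not show that the parameters with infinitely many stable cycles have positive measure.
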